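\documentclass[11pt]{article}
\usepackage{times,fullpage,framed}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\hat p}
\newcommand{\hu}{\hat u}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Poi}{\mathbf{Poi}}
\newcommand{\poi}{\operatorname{poi}}
\newcommand{\Lap}{\mathbf{Lap}}
\newcommand{\tv}{\operatorname{d}_{\mathrm{TV}}}
\newcommand{\accept}{\mathsf{accept}}
\newcommand{\reject}{\mathsf{reject}}
\newcommand{\ID}{\mathsf{I}}
\newcommand{\Fill}{\mathsf{Fill}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cA}{\mathcal{A}}

\title{Limits of Private Distribution Testing\\ When the Auxiliary Data Has Seen the Sample}
\author{Claude}
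\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliakbarpour, Burudgunte, Canonne and Rubinfeld (2025) showed that untrusted public advice can reduce the sample complexity of differentially private identity and closeness testing. Their testers tolerate any advice that is independent of the sample. We determine how far this guarantee can be extended when the advice is itself a $\lambda$-differentially private release computed from the same records.

For closeness testing at distance $\eps$ over $n$ elements, we prove that there is a threshold at $\lambda=\Theta(\eps)$. Above it, even exact advice saves only a constant factor. Below it, exact advice keeps its full value, so the dependence on $n$ drops from $n^{2/3}$ to $\sqrt n$. Advice with error $\alpha$ then incurs the additional cost $n\alpha(\lambda/\eps^2+\lambda^2/\eps^4)$, capped at the cost of ignoring the advice. Our upper and lower bounds match up to a factor $\log n$ in the last term and up to constants in all others. We also locate the corresponding threshold for identity testing, with tight bounds on both sides.
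\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} makes statistical inference more expensive, and public information is a natural way to offset the expense. In the framework of private augmented testing of Aliakbarpour, Burudgunte, Canonne and Rubinfeld \cite{ABCR25}, a tester receives sensitive samples from a distribution $p$, together with a public distribution $\hp$, the \emph{advice}, which is claimed to be $\alpha$-close to $p$. The tester may abort if the claim is false, but bad advice must not lead it to a wrong answer. Under these rules, accurate advice yields polynomial savings.

The guarantee covers every advice distribution that is fixed before the sample is drawn. Public information about sensitive data, however, often comes from that very data. A census table includes the members of the group under study. A synthetic dataset is produced by a model trained on the hospital's own patients. When such a release is differentially private, composition takes care of the \emph{privacy} of a later test, but says nothing about its \emph{correctness}. The analyst cannot repair this with a holdout set if someone else made the release from all of the records. We therefore ask:

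\begin{framed}\itshape\centering
How much may unverified advice depend on the sample\\ before the savings of augmented testing are lost?
\end{framed}

We let the advice be the output of an arbitrary $\lambda$-DP mechanism run on the tester's sample, and call $\lambda$ the \emph{leakage}. The tester knows $\lambda$ but not the mechanism, which may also use any information about the underlying distributions. The case $\lambda=0$ is the model of \cite{ABCR25}. Section~\ref{sec:prelims} gives the formal definition.

\subsection{Related work}

Uniformity and identity testing take $\Theta(\sqrt n/\eps^2)$ samples, and closeness testing takes $\Theta(\sqrt n/\eps^2+n^{2/3}/\eps^{4/3})$ \cite{BFRSW00,Pan08,Val11,CDVV14,DK16}. Under $\xi$-DP, identity testing takes $\Theta(\ID(\eps))$ samples \cite{ASZ18}, where throughout the paper
\[
\ID(\eps):=\frac{\sqrt n}{\eps^2}+\frac{\sqrt n}{\eps\sqrt\xi}+\frac{n^{1/3}}{\eps^{4/3}\xi^{2/3}}+\frac1{\eps\xi}.
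\]
Private closeness testing takes $\Theta(\ID(\eps)+n^{2/3}/\eps^{4/3})$ samples \cite{Zha21}; see also \cite{Kim26}.

Augmented testing was introduced in \cite{AIRS24} and extended to independence testing in \cite{AAS26}. The work closest to ours is \cite{ABCR25}, which shows that private augmented closeness testing takes $\ID(\eps)+n^{2/3}\alpha^{1/3}/\eps^{4/3}$ samples, up to logarithmic factors. In all three papers the advice is independent of the sample. In the private interactive proofs of \cite{DDTZ26}, a prover can learn about the sample, but only through messages designed by the verifier.

The reuse of data after a private computation is the subject of adaptive data analysis \cite{DFHPRR15a,BNSSSU16,JLNRSS20}. A central result there is that a $\lambda$-DP choice of a bounded linear query biases its empirical mean by $O(\lambda)$. This suffices for our identity tester. For general tests, the standard correction uses max-information \cite{DFHPRR15b,RRST16}, and asks for failure probability $\delta=e^{-\Omega(\lambda^2s)}$ on $s$ samples. Already uniformity testing requires $s=\Omega(\sqrt{n\log(1/\delta)}/\eps^2)$ \cite{DGPP18}, so this route needs $\Omega(n\lambda^2/\eps^4)$ samples for closeness testing, however accurate the advice. We are not aware of earlier lower bounds for augmented testing with advice that depends on the sample.

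\subsection{Our results}

For identity testing against $q$, advice helps when its distance $\eta$ from $q$ exceeds $\alpha$. The margin $\eta-\alpha$ is, up to constants, the largest leakage that this benefit survives.

\begin{theorem}[Informal version of Theorems~\ref{thm:idub} and~\ref{thm:idlb}]
Let $\Delta=\eta-\alpha>0$. The sample complexity of private augmented identity testing with leakage $\lambda$ is
\[
\Theta\left(\min\left\{\frac1{\Delta^2}+\frac1{\Delta\xi},\ \ID(\eps)\right\}\right)\ \text{ if }\lambda\le\frac\Delta4,
\qquad
\Theta\big(\ID(\max\{\Delta,\eps\})\big)\ \text{ if }\lambda\ge18\Delta .
\]
\end{theorem}

Our main result concerns closeness testing.

\begin{theorem}[Informal version of Theorems~\ref{thm:club} and~\ref{thm:cllb}]\label{thm:main}
There are absolute constants $0<c<C$ with the following property. If $\lambda\le c\eps$, then private augmented closeness testing with leakage $\lambda$ can be done with
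\[
O\left(\ID(\eps)+\min\left\{\frac{n^{2/3}}{\eps^{4/3}},\ \frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}}+\frac{n\alpha\lambda}{\eps^2}+\frac{n\alpha\lambda^2}{\eps^4}\right\}\right)
\]
samples. The same expression, with its last term divided by $\log n$, is a lower bound. If $\lambda\ge C\eps$, then the sample complexity is $\Theta(\ID(\eps)+n^{2/3}/\eps^{4/3})$ for every $\alpha\ge0$, as it is without advice.
\end{theorem}

To illustrate, fix $\eps$ and $\xi$. For $\alpha=0$, multiplying $\lambda$ by a constant moves the complexity from $\Theta(\sqrt n)$ to $\Theta(n^{2/3})$. At $\lambda=c\eps$, where $O(\sqrt n)$ samples suffice, the max-information correction would call for $\Omega(n)$. Imperfect advice is much more fragile. For $\alpha=n^{-1/5}$, the bound of \cite{ABCR25} is about $n^{3/5}$, and the entire saving disappears at $\lambda=n^{-2/15}$. At $\lambda=0$, our tester attains the bound of \cite{ABCR25} without its logarithmic factors.

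We leave open the factor $\log n$ in the last term, and the complexity inside the constant-factor windows around the two thresholds.

\subsection{Overview of our technical contributions}

\paragraph{Upper bounds.}
Flattening \cite{DK16,AIRS24} uses the advice to give less weight to elements that are predicted to be heavy. With leakage, these weights can be correlated with the collisions that they multiply. With $t$ samples there are about $t^2/n$ weighted collisions, and the signal is an $\eps^2$ fraction of them. Bounding the bias by a $\lambda$ fraction would therefore only handle $\lambda\ll\eps^2$.

To reach $\lambda\approx\eps$, we compare the weights computed from the advice with those that the true distributions would give. The latter do not depend on the sample, so only the difference between the two creates bias. We bound this bias in terms of a weighted squared distance $V$ between the advice and the truth. The tester must estimate $V$ from the same sample, so that estimate is biased as well. Its bias, however, is bounded by the same concave function of $V$, and hence a small estimate still certifies that $V$ is small. Following \cite{JLNRSS20}, we argue about the conditional law of the sample given the advice. Our weighted statistics are products of differences from independent batches, as in \cite{LCS22}. Heavy elements are handled without advice, using the statistic of \cite{DGKPP21}.

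\paragraph{Lower bounds.}
For uniformity testing, the adversary receives uniform data, pretends that it came from a random perturbation of the uniform distribution \cite{Pan08}, and builds the advice from a posterior sample of that perturbation. Posterior sampling is private when likelihood ratios are bounded \cite{DNMR14}. We obtain the terms involving $\xi$ by applying the coupling method of \cite{ASZ18} conditionally on the advice.

For closeness testing, call an element that appears exactly twice \emph{pure} if both occurrences come from the same distribution, and \emph{mixed} otherwise. In the classical hard instances \cite{BFRSW00,Val11,CDVV14,DK16}, the evidence for $p\ne q$ is an excess of pure elements among the light ones. The fluctuations of the heavy elements mask this excess, and advice helps by telling the two groups apart.

Our new construction is a \emph{ladder} of intermediate probabilities joining the light elements to the heavy ones. On each rung, the adversary rounds pure elements up, and mixed elements down, slightly more often than it should. We tune these biases so that they telescope. The excess then vanishes at every light and intermediate level and reappears at the top, where it is masked again. If adjacent levels differ by a factor $1+O(\lambda)$, posterior sampling lets the rounded advice look exactly like perfect advice. About $1/\lambda$ rungs then lie near the bottom, and each needs an $\eps^2/\lambda$ fraction of the domain. This explains the threshold $\lambda\approx\eps$.

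For smaller $\lambda$ we use fewer, wider rungs and charge the rounding error to $\alpha$. A single rung gives the term $n\alpha\lambda/\eps^2$. For the last term, we disguise many small errors as a few large ones by moment matching, a technique used in lower bounds for entropy estimation and tolerant testing \cite{WY16,CJKL22}.

\section{Preliminaries and Problem Setup}\label{sec:prelims}

Distributions are over $[n]$, and $U_n$ is the uniform distribution. We write $\tv(p,q)=\frac12\|p-q\|_1$, and $\poi_\mu(k)=e^{-\mu}\mu^k/k!$ for the mass function of $\Poi(\mu)$. For a vector $a$, $\Poi(a)$ is the law of a histogram with independent $\Poi(a_i)$ counts. All implicit constants are absolute. We assume that $n$ exceeds a large constant, that $\eps$ and $\eta$ are below a small constant, that $\xi\in(0,1]$, and that $\alpha,\lambda\in[0,1]$. We use the standard inequality
\begin{equation}\label{eq:tensor}
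\tv(P^{\otimes n},Q^{\otimes n})\le\tfrac12\sqrt{\exp(n\chi^2(P\|Q))-1}.
\end{equation}

\paragraph{Differential privacy:}
A mechanism is $\xi$-DP if replacing one entry of its dataset changes the probability of each output event by a factor of at most $e^\xi$. Adding independent $\Lap(D/\xi)$ noise to the coordinates of a statistic with $\ell_1$ sensitivity $D$ is $\xi$-DP \cite{DMNS06}. We call a mechanism on histograms \emph{$\xi$-smooth} if changing one count by one changes output probabilities by a factor of at most $e^\xi$.

\paragraph{Problem setup:}
In closeness testing, the dataset consists of independent $X\sim p^{\otimes s}$ and $Y\sim q^{\otimes s}$. A \emph{$\lambda$-advisor} is a $\lambda$-DP mechanism $M$ that maps the dataset to a distribution $\hp$. We write probabilities as if $M$ had a discrete range. Since there are finitely many datasets, the general case follows by using densities.

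\begin{definition}\label{def:tester}
An algorithm $\cA(X,Y,\hp)$ with outputs in $\{\accept,\reject,\bot\}$ is a \emph{$(\xi,\eps,\alpha,\lambda)$-augmented closeness tester} if it is $\xi$-DP for each fixed $\hp$ and the following hold for all $p,q$ and all $\lambda$-advisors $M$, with $\hp=M(X,Y)$.
\begin{enumerate}
\item If $p=q$, then $\Pr[\cA=\reject]\le0.1$.
\item If $\tv(p,q)>\eps$, then $\Pr[\cA=\accept]\le0.1$.
\item $\Pr[\cA=\bot\text{ and }\tv(p,\hp)\le\alpha]\le0.1$.
\end{enumerate}
In \emph{identity testing at separation $\eta$}, the distribution $q$ is known, the dataset is $X$ alone, and the event in condition~3 also requires $\tv(\hp,q)\ge\eta$.
\end{definition}

\begin{remark}
A guarantee for leakage $\lambda$ implies the guarantee for any smaller leakage. Our lower bounds use condition~3 only for advice that is independent of the sample. They therefore hold even if the tester is allowed to abort on all other advice.
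\end{remark}

We use the following known bounds.

\begin{lemma}[\cite{ASZ18,Zha21}]\label{lem:plain}
For any constant error probability in $(0,1/2)$, $\xi$-DP identity testing without advice has sample complexity $\Theta(\ID(\eps))$, and the lower bound holds for $q=U_n$. For closeness testing, the complexity is $\Theta(\ID(\eps)+n^{2/3}/\eps^{4/3})$.
\end{lemma}

\begin{lemma}[\cite{AIRS24,ABCR25}]\label{lem:source}
Let $\lambda=0$. Augmented closeness testing requires $\Omega(\ID(\eps)+n^{2/3}\alpha^{1/3}/\eps^{4/3})$ samples. Augmented identity testing with $q=U_n$ and $\Delta=\eta-\alpha>0$ requires $\Omega(\min\{\Delta^{-2}+(\Delta\xi)^{-1},\ID(\eps)\})$ samples.
\end{lemma}

The closeness bound includes $\alpha=0$, since running the tester with $\hp=q$ solves identity testing.

\paragraph{Poissonization:}
Passing to Poisson counts needs some care, because the advisor sees the whole dataset. Given a histogram $H$ with $|H|$ points and a distribution $r$, define $\Fill_{s,r}(H)\in[n]^s$ as follows. Add $\max\{s-|H|,0\}$ independent samples from $r$ to $H$, and then draw $s$ of the points at random without replacement.

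\begin{lemma}\label{lem:fill}
If $H'$ is $H$ with one point added, then $\Fill_{s,r}(H)$ and $\Fill_{s,r}(H')$ can be coupled to differ in at most one entry. Hence a $\xi$-DP mechanism applied to filled histograms is $\xi$-smooth.
\end{lemma}
\begin{proof}
If $|H|<s$, let the new point take the place of one added sample. Otherwise draw from $H'$, and if the new point is drawn, replace it by a uniformly random undrawn point of $H$.
\end{proof}

For a tester $\cA$ with sample size $s$, let $\cA^*$ be the algorithm that applies $\Fill_{s,U_n}$ to each of its input histograms and runs $\cA$. It is $\xi$-smooth for each fixed $\hp$.

\begin{lemma}\label{lem:poisson}
Let $\|a\|_1,\|b\|_1\ge500s$, and let $H\sim\Poi(a)$ and $H'\sim\Poi(b)$ be independent. Let $\hp=M'(H,H')$ for a $(\lambda/2)$-smooth mechanism $M'$. Then $\cA^*(H,H',\hp)$ satisfies the three conditions of Definition~\ref{def:tester} for $p=a/\|a\|_1$ and $q=b/\|b\|_1$, with $0.12$ in place of $0.1$. The same holds for identity testing with one histogram.
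\end{lemma}
\begin{proof}
Define an advisor as follows. Draw $N\sim\Poi(\|a\|_1)$, and let $H$ be the histogram of the first $N$ entries of $X$, extended by fresh samples from $p$ if necessary. Obtain $N'$ and $H'$ from $Y$ in the same way, and output $M'(H,H')$. Replacing one entry changes at most two counts by one each, so this is a $\lambda$-advisor. The histograms have the stated law. By Chebyshev's inequality, $N,N'\ge s$ except with probability at most $0.02$. In that case, the conditional law of $(X,Y)$ given $(H,H',\hp)$ is the one generated by $\cA^*$.
\end{proof}

\paragraph{Organization of the paper:}
Sections~\ref{sec:idub} and~\ref{sec:idlb} treat identity and uniformity testing. Sections~\ref{sec:club} and~\ref{sec:cllb} prove Theorem~\ref{thm:main} and can be read independently of them.

\section{Upper Bound for Identity Testing with Leakage}\label{sec:idub}

For small leakage, the Scheff\'e test of \cite{AIRS24,ABCR25} remains correct, by the generalization property of DP \cite{DFHPRR15a,JLNRSS20}.

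\begin{theorem}\label{thm:idub}
Let $\Delta=\eta-\alpha>0$. For every $\lambda$, there is a $(\xi,\eps,\alpha,\lambda)$-augmented identity tester at separation $\eta$ that uses $O(\ID(\max\{\Delta,\eps\}))$ samples. If $\lambda\le\Delta/4$, there is also one that uses $O(\Delta^{-2}+(\Delta\xi)^{-1})$ samples.
\end{theorem}
\begin{proof}
For the first claim we ignore $\hp$. If $\Delta\le\eps$, run the tester of Lemma~\ref{lem:plain}. Otherwise run it at distance $\Delta/2$ and replace $\accept$ by $\bot$. This is correct because $\tv(p,\hp)\le\alpha$ and $\tv(\hp,q)\ge\eta$ together force $\tv(p,q)\ge\Delta$.

For the second claim, let $S=\{i:\hp_i>q_i\}$, and let $\tilde f$ be the fraction of samples in $S$ plus $\Lap(1/(s\xi))$. Output $\reject$ if $\tilde f>q(S)+\Delta/2$, and $\bot$ otherwise. This is $\xi$-DP.

Given $\hp$ and the other samples, $X_j$ equals $i$ with probability at least $e^{-\lambda}p_i$, by Bayes' rule. Therefore $\Pr[X_j\in S\mid\hp,X_1,\dots,X_{j-1}]$ is within $\lambda$ of $p(S)$. The empirical fraction differs from the average of these conditional probabilities by an average of martingale differences, which has variance at most $1/s$. With the stated sample size, $|\tilde f-p(S)|<\Delta/2$ with probability at least $0.9$. On this event we do not reject if $p=q$. We do reject if $\tv(p,\hp)\le\alpha$ and $\tv(\hp,q)\ge\eta$, since then $p(S)\ge q(S)+\Delta$.
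\end{proof}

\section{Lower Bound for Uniformity Testing with Leakage}\label{sec:idlb}

\begin{theorem}\label{thm:idlb}
Let $q=U_n$, $\Delta=\eta-\alpha>0$ and $\lambda\ge18\Delta$. Every $(\xi,\eps,\alpha,\lambda)$-augmented identity tester at separation $\eta$ uses $s=\Omega(\ID(\max\{\Delta,\eps\}))$ samples.
\end{theorem}

\subsection{Construction of Hard Instances}

Set $\beta=3\Delta\le1/4$ and $\theta=1000s/n$. Let $P_0=\Poi(\theta)$, let $P_\sigma=\Poi(\theta(1+\sigma\beta))$ for $\sigma=\pm1$, and let $\bar P=(P_{+1}+P_{-1})/2$. A direct calculation gives
\begin{equation}\label{eq:cosh}
\chi^2(\bar P\|P_0)=\cosh(\theta\beta^2)-1\le\theta^2\beta^4\qquad\text{when }\theta\beta^2\le1.
\end{equation}
We compare two ways to generate a count $k$ and a sign $\sigma$. A \emph{forged} pair has $k\sim P_0$, and then takes the sign $\sigma$ with probability $g_\sigma(k)$. An \emph{honest} pair has $\sigma\sim\omega$, and then $k\sim P_\sigma$. The rule $g$ is either the constant $1/2$ or the posterior $g_\sigma=P_\sigma/(2\bar P)$. Both rules are $(\lambda/2)$-smooth, because $\frac{1+\beta}{1-\beta}\le e^{3\beta}\le e^{\lambda/2}$.

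\begin{lemma}\label{lem:idcouple}
Suppose $s\le c_0\ID(\Delta)$ for a small enough constant $c_0$. One can choose $g$, and $\omega$ with $\omega(+1)\in[0.45,0.55]$, so that the following holds. For every algorithm that is $\xi$-smooth in the counts when the signs are fixed, the output laws on $n$ independent forged pairs and on $n$ independent honest pairs are within total variation distance $0.05$.
\end{lemma}
\begin{proof}
Comparing $s$ with the largest term of $\ID(\Delta)$ shows that
\[
n\theta^2\beta^4\le c'\qquad\text{or}\qquad \xi nD\le c',\quad\text{where }D=\min\{\beta^2\theta^2,\ \beta^2\theta^{3/2},\ \beta\theta\},
\]
and where $c'\to0$ as $c_0\to0$. In the first case, take $g$ to be the posterior and $\omega$ uniform. The sign then has the same conditional law given the count in both experiments, and \eqref{eq:tensor} and \eqref{eq:cosh} give the claim.

In the second case, we couple the two pairs so that the signs agree and the counts differ by $O(D)$ in expectation. This suffices: inputs at $\ell_1$ distance $d$ give outputs at distance at most $1-e^{-\xi d}\le\xi d$, so the output laws are within $O(\xi nD)$.

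If $\theta\beta^2>1/10$, then $D\ge\beta\theta/4$. Take $g\equiv1/2$ and $\omega$ uniform. The monotone coupling of $P_0$ and $P_\sigma$ has expected difference $\beta\theta$.

If $\theta\beta^2\le1/10$, then $D=\beta^2\min\{\theta^2,\theta^{3/2}\}$. Take $g$ to be the posterior, and let $\omega$ be the law of the forged sign. Then $|\omega(+1)-1/2|\le\tv(P_0,\bar P)\le0.05$. Let $Q_\sigma=P_0g_\sigma/\omega(\sigma)$ be the law of the forged count given its sign. Let $f$ be $1$-Lipschitz with $\E_{P_\sigma}f=0$. Since $\bar Pg_\sigma=P_\sigma/2$, we have
\[
\omega(\sigma)\,|\E_{Q_\sigma}f|\le\sum_k|P_0(k)-\bar P(k)|\,|f(k)|,
\qquad\text{and}\qquad |f(k)|\le\E_{k'\sim P_\sigma}|k-k'|.
\]
For $\theta\le1$, we have $|f(k)|\le k+2$. Taylor's formula with integral remainder, together with $\partial_\mu^2\poi_\mu(k)=\poi_\mu(k)-2\poi_\mu(k-1)+\poi_\mu(k-2)$, bounds the sum by $O(\beta^2\theta^2)$. For $\theta>1$, we have $|f(k)|\le|k-\theta|+2\sqrt\theta$, and Cauchy--Schwarz with \eqref{eq:cosh} bounds the sum by $3\beta^2\theta^{3/2}$. Kantorovich duality now gives the required coupling of $Q_\sigma$ and $P_\sigma$.
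\end{proof}

\subsection{Proof of Theorem~\ref{thm:idlb}}

\begin{proof}
We assume $s\le c_0\ID(\Delta)$ and show that $s=\Omega(\ID(\eps))$. For $\sigma\in\{\pm1\}^n$, let $p^\sigma_i$ be proportional to $1+\beta\sigma_i$, and let $S=\{i:\sigma_i=1\}$. Call $\sigma$ \emph{balanced} if $f=|S|/n$ lies in $[1/3,2/3]$. In that case
\[
d:=p^\sigma(S)-f=\frac{2\beta f(1-f)}{1+\beta(2f-1)}\ge\frac\beta3=\Delta .
\]
Let $\hp^\sigma$ be constant on $S$ and on its complement, with $\hp^\sigma(S)=f+\max\{\eta,d\}$. Then $\tv(\hp^\sigma,U_n)\ge\eta$ and $\tv(\hp^\sigma,p^\sigma)\le\alpha$. For unbalanced $\sigma$, set $\hp^\sigma=U_n$.

Run $\cA^*$ on the counts with advice $\hp^\sigma$. On forged pairs, it rejects with probability at most $0.12$ by Lemma~\ref{lem:poisson}. By Lemma~\ref{lem:idcouple}, it rejects honest pairs with probability at most $0.17$. The honest $\sigma$ is balanced with probability at least $0.99$, so some balanced $\sigma$ has rejection probability at most $0.18$. Fix this $\sigma$. The histogram has fewer than $s$ points with probability at most $0.02$. Thus $\cA$, given samples from $p^\sigma$ and the fixed advice $\hp^\sigma$, rejects with probability at most $0.2$. By condition~3, it accepts with probability at least $0.7$. Condition~2 then implies $\tv(p^\sigma,U_n)\le\eps$.

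Given a distribution $r$ on $S$, replace the conditional law of $p^\sigma$ on $S$ by $r$. A sample from the result can be simulated from one sample of $r$. Since $p^\sigma(S)\ge1/3$, if $r$ is more than $6\eps$ from uniform on $S$, then the result is more than $\eps$ from $U_n$. So $\cA$ with advice $\hp^\sigma$ yields a $\xi$-DP uniformity tester on $|S|\ge n/3$ elements, at distance $6\eps$ and with error at most $0.3$. Lemma~\ref{lem:plain} gives $s=\Omega(\ID(\eps))$.
\end{proof}

\section{Upper Bound for Closeness Testing with Leakage}\label{sec:club}

\begin{theorem}\label{thm:club}
There is a constant $c>0$ such that, for $\lambda\le c\eps$, there is a $(\xi,\eps,\alpha,\lambda)$-augmented closeness tester with
\[
s=O\left(\ID(\eps)+\min\left\{\frac{n^{2/3}}{\eps^{4/3}},\ \frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}}+\frac{n\alpha\lambda}{\eps^2}+\frac{n\alpha\lambda^2}{\eps^4}\right\}\right).
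\]
\end{theorem}

\subsection{The Algorithm}

For a large constant $C_0$, let
\begin{equation}\label{eq:t}
t=\left\lceil C_0\left(\frac{\sqrt n}{\eps^2}+\frac{\sqrt n}{\eps\sqrt\xi}+\frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}}+\frac{n\alpha\lambda}{\eps^2}+\frac{n\alpha\lambda^2}{\eps^4}\right)\right\rceil .
\end{equation}
The algorithm below is for the case $t\le n$. Set $\theta=t/n$, $T=t^2/n$ and $\tau=2\alpha t+\eps^2T$. Define
\[
u_i=1-e^{-tp_i},\qquad v_i=1-e^{-tq_i},\qquad \hu_i=1-e^{-t\hp_i},\qquad w(x)=\frac\theta{\theta+x}.
\]
The advice determines an inner product $\langle x,y\rangle=\sum_iw(\hu_i)x_iy_i$, whose norm we denote by $\|\cdot\|$. Since $\sum_i\hu_i\le t$,
\begin{equation}\label{eq:weights}
\|\hu\|^2\le T\qquad\text{and}\qquad\sum_i\frac1{w(\hu_i)}\le2n.
\end{equation}
The tester estimates the three quantities
\[
V_p=\|u-\hu\|^2,\qquad V_q=\|v-\hu\|^2,\qquad W=\|u-v\|^2 .
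\]
These are random variables, as they depend on the advice.

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsc{Closeness-Tester-With-Leakage}, with $s=2000t$
\begin{enumerate}
\item Split each of $X$ and $Y$ into two batches of size $1000t$. For each batch, draw $N\sim\Poi(t)$ and keep $\min\{N,1000t\}$ positions chosen uniformly at random. This gives histograms $H^1,H^2$ from $X$ and $H^3,H^4$ from $Y$.
\item Let $A,A',B,B'\in\{0,1\}^n$ indicate the nonzero counts of $H^1,H^2,H^3,H^4$, respectively. Compute
\begin{gather*}
\hat V_p=\langle A-\hu,A'-\hu\rangle,\qquad \hat V_q=\langle B-\hu,B'-\hu\rangle,\qquad \hat W=\langle A-B,A'-B'\rangle,\\
Z=\sum_i\left(|H^1_i-H^3_i|+|H^2_i-H^4_i|-|H^1_i-H^2_i|-|H^3_i-H^4_i|\right).
\end{gather*}
\item Add independent $\Lap(8/\xi)$ noise to obtain $\tilde V_p,\tilde V_q,\tilde W,\tilde Z$.
\item If $\tilde V_p>2\tau$, return $\bot$.
\item If $\tilde V_q>4\tau$, or $\tilde W>\eps^2T/100$, or $\tilde Z>\eps^2t/100$, return $\reject$. Otherwise return $\accept$.
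\end{enumerate}
\end{framed}

The statistic $Z$ does not use the advice. Its mean is controlled by the following result.

\begin{lemma}[{\cite{DGKPP21}; constants from \cite[Lemma 9]{CS22}}]\label{lem:gap}
Let $x,x'\sim\Poi(a)$ and $y,y'\sim\Poi(b)$ be independent, with $a+b>0$. Then
\[
\E\big[|x-y|+|x'-y'|-|x-x'|-|y-y'|\big]\ge\frac1{20}\min\left\{(a-b)^2,\ |a-b|,\ \frac{(a-b)^2}{\sqrt{a+b}}\right\}.
\]
\end{lemma}

\subsection{Estimation with Weights That Depend on the Sample}

We analyze an \emph{ideal experiment}. In it, $H^1,H^2\sim\Poi(tp)$ and $H^3,H^4\sim\Poi(tq)$ are independent. The batches are obtained from them by $\Fill_{1000t,p}$ and $\Fill_{1000t,q}$, and the advisor is run on these batches. The real and ideal laws of the histograms and the advice agree on the event that all four Poisson sizes are at most $1000t$. They are therefore within total variation distance $0.004$. By Lemma~\ref{lem:fill}, the advice in the ideal experiment is a $\lambda$-smooth function of the histograms.

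\begin{lemma}\label{lem:bits}
In the ideal experiment, let $N$ be one of the $4n$ counts, and let $a$ be its mean. Given $\hp$ and all other counts, the probability that $N\ge1$ is within a factor $e^\lambda$ of $1-e^{-a}$.
\end{lemma}
\begin{proof}
Let $f(k)$ be the probability of the observed advice when $N=k$ and the other counts take their observed values. Then $e^{-\lambda k}\le f(k)/f(0)\le e^{\lambda k}$. The conditional probability that $N=0$ is
\[
\left(\sum_{k\ge0}\frac{a^k}{k!}\frac{f(k)}{f(0)}\right)^{-1}\in\left[\exp(-ae^{\lambda}),\ \exp(-ae^{-\lambda})\right].
\]
The claim follows because $x\mapsto1-e^{-ax}$ is concave and vanishes at $0$.
\end{proof}

The next lemma is the main step. It bounds the error of each estimate in terms of the actual error of the advice.

\begin{lemma}\label{lem:estimate}
There is a constant $K$ such that, with
\[
\err(V)=K\left(\lambda\sqrt{VT}+\lambda V+\sqrt V+\sqrt T+1/\xi\right),
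\]
the following hold simultaneously with probability at least $0.9$:
\begin{gather*}
|\tilde V_p-V_p|\le\err(V_p),\qquad|\tilde V_q-V_q|\le\err(V_q),\qquad|\tilde W-W|\le\err(V_p+V_q),\\
|\tilde Z-\E Z|\le K(\sqrt t+1/\xi).
\end{gather*}
Here $\E Z$ is the mean in the ideal experiment.
\end{lemma}
\begin{proof}
We work in the ideal experiment. Each of the first three statistics has the form $\langle d+E,d+E'\rangle$, where $E'$ is defined like $E$ from the primed indicators. To each we attach a deterministic vector $m$:
\[
\begin{array}{c|ccc}
 & d & E & m\\\hline
\hat V_p & u-\hu & A-u & u\\
\hat V_q & v-\hu & B-v & v\\
\hat W & u-v & (A-u)-(B-v) & (u+v)/2
\end{array}
\]
In each case $m_i\le1$ and $\sum_im_i\le t$. Let $Q=\|d\|^2+\|m-\hu\|^2$. In the three cases, $Q$ is at most $2V_p$, $2V_q$ and $3(V_p+V_q)$, respectively.

Unconditionally, the $2n$ coordinates of $E$ and $E'$ are independent and centered. Conditionally on $\hp$ and the other $2n-1$ coordinates, Lemma~\ref{lem:bits} and the tower property give
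\begin{equation}\label{eq:moments}
\big|\E[E_i\mid\cdot\,]\big|\le4\lambda m_i,\qquad\E\big[|E_i|\mid\cdot\,\big]\le8m_i,\qquad\E[E_i^2\mid\cdot\,]\le16m_i,
\end{equation}
and likewise for $E'_i$. Put $r_i=w(\hu_i)-w(m_i)$. Our choice of $w$ gives
\begin{equation}\label{eq:key}
|r_i|\,m_i=w(\hu_i)\,|m_i-\hu_i|\,\frac{m_i}{\theta+m_i}\le w(\hu_i)\,|m_i-\hu_i|.
\end{equation}
We decompose the error as
\[
\langle d+E,d+E'\rangle-\|d\|^2=\sum_iw(m_i)E_iE'_i+\sum_iG_i,
\qquad G_i=w(\hu_i)d_i(E_i+E'_i)+r_iE_iE'_i .
\]
The first sum does not involve the advice. Its terms are independent and centered, and its variance is at most $256\sum_iw(m_i)^2m_i^2\le256\,\theta\sum_im_i\le256T$.

For the second sum, condition on $\hp$. This fixes $d$, $r$, $Q$ and the inner product. Let $\E_i$ denote expectation given $\hp$ and $(E_j,E_j')_{j<i}$. By \eqref{eq:moments}, $|\E_i[E_iE'_i]|\le32\lambda m_i^2$ and $\E_i[(E_iE_i')^2]\le256m_i^2$. Using \eqref{eq:key}, Cauchy--Schwarz and \eqref{eq:weights} in turn, we obtain
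\[
\sum_i|\E_iG_i|\le\lambda\sum_iw(\hu_i)\big(8|d_i|+32|m_i-\hu_i|\big)m_i
\le40\lambda\sqrt Q\,\|m\|\le40\lambda\sqrt Q\,(\sqrt T+\sqrt Q).
\]
By \eqref{eq:key} again,
\[
\sum_i\E_iG_i^2=O\Big(\sum_i\big(w(\hu_i)^2d_i^2+r_i^2m_i^2\big)\Big)=O(Q).
\]
Apply Chebyshev's inequality to the first sum, and conditionally on $\hp$ to the martingale $\sum_i(G_i-\E_iG_i)$. With probability at least $0.99$, the total error is $O(\lambda\sqrt{QT}+\lambda Q+\sqrt Q+\sqrt T)$.

The statistic $Z$ is $2$-Lipschitz in each count, so its variance is at most $16t$ by the Efron--Stein inequality. Hence $|Z-\E Z|\le40\sqrt t$ with probability at least $0.99$. All four Laplace variables are at most $48/\xi$ in absolute value with probability at least $0.99$. A union bound, together with the distance $0.004$ to the real experiment, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:club}}

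\begin{proof}
If $t>n$, or if the closeness tester of Lemma~\ref{lem:plain} uses fewer than $2000t$ samples, run that tester and ignore the advice. Otherwise run Algorithm~1.

\paragraph{Sample complexity:} If $t>n$, then $n^{2/3}/\eps^{4/3}=n^{1/3}(\sqrt n/\eps^2)^{2/3}\le t$. So in all cases we use $O(\ID(\eps)+\min\{n^{2/3}/\eps^{4/3},t\})$ samples.

\paragraph{Privacy:} Fix $\hp$ and the retained positions. Replacing one sample changes at most two counts of one histogram, by one each. This changes $Z$ by at most $4$, $\hat W$ by at most $2$, and one of $\hat V_p,\hat V_q$ by at most $2$. The $\ell_1$ sensitivity is thus at most $8$.

\paragraph{Correctness:} Substituting $\tau=2\alpha t+\eps^2T$ gives
\[
\frac{\err(\tau)}{K\eps^2T}\le\frac{2\lambda}\eps+\sqrt{\frac{2n\alpha\lambda^2}{\eps^4t}}+\frac{2n\alpha\lambda}{\eps^2t}+\sqrt{\frac{2n^2\alpha}{\eps^4t^3}}+\frac{2\sqrt n}{\eps^2t}+\frac n{\eps^2\xi t^2}.
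\]
By \eqref{eq:t}, for $c$ small and $C_0$ large we have $\err(\tau)\le\eps^2T/1000$. The function $\err$ is nonnegative, increasing and concave, so for every $V\ge0$,
\begin{equation}\label{eq:err}
\err(V)\le\max\{1,V/\tau\}\,\frac{\eps^2T}{1000}\le\frac{\max\{\tau,V\}}{1000}.
\end{equation}
Since $T\le t$, we also have $K(\sqrt t+1/\xi)\le(t/T)\err(\tau)\le\eps^2t/1000$. We show that the algorithm makes no error on the event of Lemma~\ref{lem:estimate}.

If $\tv(p,\hp)\le\alpha$, then $V_p\le\sum_i|u_i-\hu_i|\le2\alpha t\le\tau$. Thus $\tilde V_p\le2\tau$, and we do not return $\bot$. Conversely, whenever we do not return $\bot$, \eqref{eq:err} implies $V_p\le3\tau$.

Suppose that $p=q$ and that we reach Step~5. Then $V_q=V_p\le3\tau$ and $W=\E Z=0$. Hence $\tilde V_q\le4\tau$, $\tilde W\le6\eps^2T/1000$ and $\tilde Z\le\eps^2t/1000$, and we accept.

Suppose that $\tv(p,q)>\eps$ and that we reach Step~5. We may assume $V_q\le5\tau$, since otherwise $\tilde V_q>4\tau$ and we reject. Call $i$ \emph{heavy} if $t(p_i+q_i)>1$, and \emph{light} otherwise. One of the two classes contributes at least $\eps$ to $\|p-q\|_1$.

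If the heavy class does, Lemma~\ref{lem:gap} and Cauchy--Schwarz give
\[
\E Z\ge\frac t{20}\sum_{i\text{ heavy}}\frac{(p_i-q_i)^2}{p_i+q_i}\ge\frac{\eps^2t}{40},
\]
so $\tilde Z>\eps^2t/100$. If the light class does, we use that $|u_i-v_i|\ge t|p_i-q_i|/e$ for light $i$. By \eqref{eq:weights} and Cauchy--Schwarz,
\[
W\ge\frac{\big(\sum_i|u_i-v_i|\big)^2}{2n}\ge\frac{\eps^2T}{15},
\]
so $\tilde W\ge W-\err(8\tau)>\eps^2T/100$. In both cases we reject.
\end{proof}

\section{Lower Bound for Closeness Testing with Leakage}\label{sec:cllb}

\begin{theorem}\label{thm:cllb}
Every $(\xi,\eps,\alpha,\lambda)$-augmented closeness tester uses
\[
s=\Omega\left(\ID(\eps)+\min\left\{\frac{n^{2/3}}{\eps^{4/3}},\ \frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}}+\frac{n\alpha\lambda}{\eps^2}+\frac{n\alpha\lambda^2}{\eps^4\log n}\right\}\right)
\]
samples. Moreover, there is a constant $C$ such that $s=\Omega(\ID(\eps)+n^{2/3}/\eps^{4/3})$ whenever $\lambda\ge C\eps$, even for $\alpha=0$.
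\end{theorem}

We prove the theorem at the end of the section. None of the constructions uses the privacy of the tester, so they also limit non-private augmented testers. Throughout, $\lambda>0$ and
\[
\beta=1000\eps\le\frac1{56},\qquad\kappa=\frac{48\beta^2}\lambda,\qquad\theta_0=\frac{(n\beta^4)^{-1/3}}{16}.
\]
We assume $n\beta^4\ge1$, so that $\theta_0\le1/16$. Note that $n\theta_0=\Theta(n^{2/3}/\eps^{4/3})$. Each construction chooses a parameter $0<\theta\le\theta_0$ and proves $s=\Omega(n\theta)$.

\subsection{Honest and Forged Worlds}

A \emph{world} is a probability distribution over \emph{types}. A type consists of a mean $\mu\ge\theta$, a sign $\sigma\in\{-1,0,1\}$ and a randomized labeling rule. An element of this type draws independent counts
\[
x\sim\Poi\big(\mu(1+\sigma\beta)/2\big),\qquad y\sim\Poi\big(\mu(1-\sigma\beta)/2\big),
\]
and applies its rule to $(x,y)$ to obtain a label $h>0$. The \emph{view} of the world is the law of $(x,y,h)$ for a random type. We write $k=x+y$.

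\begin{itemize}
\item A world is \emph{honest} if all signs are $0$, each type has a fixed label, and $\E|\mu-h|\le\alpha\theta/100$.
\item A world is \emph{forged} if $\E\mu\le4\theta$, all labeling rules are $(\lambda/2)$-smooth, and $(\mu,\sigma)$ equals each of $(\theta,1)$ and $(\theta,-1)$ with probability $1/4$.
\end{itemize}

\begin{lemma}\label{lem:worlds}
If the $n$-fold products of the views of an honest world and a forged world are within total variation distance $1/2$, then $s>n\theta/2000$.
\end{lemma}
\begin{proof}
Suppose $s\le n\theta/2000$. Draw independent types for the $n$ domain elements, and run $\cA^*$ on the histograms $(x_i)$ and $(y_i)$, with advice $\hp$ proportional to $(h_i)$. Let $a$ and $b$ be the mean vectors of these histograms given the types, and let $p$ and $q$ be their normalizations. Since $\|a\|_1,\|b\|_1\ge n\theta/4\ge500s$, Lemma~\ref{lem:poisson} applies for every choice of types.

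In the honest world, $p=q$. With probability at least $0.99$, we have $\sum_i|\mu_i-h_i|\le\alpha n\theta\le\alpha\sum_i\mu_i$, which implies $\tv(p,\hp)\le\alpha$. So $\cA^*$ accepts with probability at least $0.75$.

In the forged world, with probability at least $0.95$, we have $\sum_i\mu_i\le100n\theta$ and each of $(\theta,\pm1)$ occurs at least $n/5$ times. Suppose this happens, and say $\|a\|_1\le\|b\|_1$; the other case is symmetric. Every element with $(\mu,\sigma)=(\theta,1)$ has
\[
p_i-q_i\ge\frac{a_i-b_i}{\|b\|_1}\ge\frac\beta{100n}.
\]
Hence $\tv(p,q)\ge\beta/500>\eps$. So $\cA^*$ accepts with probability at most $0.17$. The two acceptance probabilities differ by more than $1/2$, a contradiction.
\end{proof}

\subsection{Moving the Evidence Up a Ladder}

\begin{definition}\label{def:ladder}
A \emph{ladder} with labels $h_0,\dots,h_J$ is a world with all signs $0$ and $\E\mu\le4\theta$, whose types are partitioned as follows.
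\begin{itemize}
\item The \emph{base} has probability $1/2$, mean $\theta$ and fixed label $h_0$.
\item The \emph{top} has probability $\theta$, a mean in $[1/4,1]$ and fixed label $h_J$.
\item For $1\le j\le J$, \emph{rung $j$} has all its means in an interval $[\ell_j,1]$, and has probability $\kappa(\theta/\ell_j)^2$. Its label is $h_j$ with probability $g_j(k)$, and $h_{j-1}$ otherwise. The odds $g_j(k)/(1-g_j(k))$ lie in $[1/3,3]$ at $k=2$, and change by a factor of at most $e^{\lambda/4}$ when $k$ changes by one.
\item All remaining types have fixed labels.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ladder}
For every ladder with $\theta\le\theta_0$, there is a forged world such that the $n$-fold products of the two views are within total variation distance $1/4$.
\end{lemma}
\begin{proof}
For $k=2$, let $z=1$ if $(x,y)\in\{(2,0),(0,2)\}$, and $z=-1$ if $(x,y)=(1,1)$. Put
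\[
F=\frac{e^{-\theta}\theta^2\beta^2}4,\qquad\gamma_j=\frac F{\Pr[\text{rung }j,\ k=2]}.
\]
The denominator is at least $\kappa\theta^2/(2e)\ge8\beta^2\theta^2/\lambda$, so $\gamma_j\le\lambda/32$. We make two changes to the ladder. First, the base receives a uniformly random sign in $\{\pm1\}$. Second, when $k=2$, rung $j$ chooses $h_j$ with probability $g_j(2)+\gamma_jz$.

The original labeling rules are $(\lambda/4)$-smooth. The second change multiplies label probabilities by factors in $[1-\lambda/8,1+\lambda/8]\subseteq[e^{-\lambda/4},e^{\lambda/4}]$. It affects at most one of any two pairs $(x,y)$ that differ by one in one count. So the new rules are $(\lambda/2)$-smooth, and the new world is forged.

Let $P$ be the view of the ladder and $P'$ the view of the new world. They agree on all outcomes with $k\le1$.

For $k=2$, the random sign multiplies the probability of $(x,y)$ at the base by $1+\beta^2z$. Adding the contributions of the base and the rungs gives
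\begin{align*}
(P'-P)(x,y,h)&=\frac{Fz}4\binom2x\left(\mathbf 1[h=h_0]+\sum_{j=1}^J\big(\mathbf 1[h=h_j]-\mathbf 1[h=h_{j-1}]\big)\right)\\
&=\frac{Fz}4\binom2x\mathbf 1[h=h_J].
\end{align*}
The top ensures that $P(x,y,h_J)\ge\frac14\binom2x\cdot\frac\theta{96}$. So these outcomes contribute at most $96F^2/\theta\le6\beta^4\theta^3$ to $\chi^2(P'\|P)$.

For $k\ge3$, only the base changes. Given $k$, its original law of $x$ is binomial with parameter $1/2$. The $\chi^2$ divergence of the new law from the original one is
\[
\frac{(1+\beta^2)^k+(1-\beta^2)^k}2-1\le2^k\beta^4 .
\]
Bounding $P$ below by the contribution of the base, these outcomes contribute at most $\beta^4\sum_{k\ge3}(2\theta)^k/k!\le2\beta^4\theta^3$.

Altogether $n\chi^2(P'\|P)\le8n\beta^4\theta_0^3=1/512$, and \eqref{eq:tensor} completes the proof.
\end{proof}

\subsection{Construction of Hard Instances}

By Lemmas~\ref{lem:worlds} and~\ref{lem:ladder}, to prove $s=\Omega(n\theta)$ it suffices to find a ladder whose view is within $1/(4n)$ of the view of an honest world. When all signs are $0$ and labels depend on the counts only through $k$, the view is determined by the law of $(k,h)$. In each construction, any unassigned probability goes to a \emph{filler} type with mean $\theta$ and label $\theta$. The base, the top and the filler together contribute at most $2\theta$ to $\E\mu$.

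Two of the constructions use the following levels. For a real parameter $R\ge1$, let $\mu_j=\theta(1+j/R)^2$, and let $J$ be the largest index with $\mu_J\le1$. Then $J\ge1$, and
\begin{equation}\label{eq:levels}
\frac{\mu_j}{\mu_{j-1}}\le\min\{4,e^{2/R}\},\qquad\mu_J\in[1/4,1],\qquad\sum_{j\ge1}\frac\theta{\mu_j}\le R.
\end{equation}

We begin with the ladder that imitates exact advice.

\begin{lemma}\label{lem:exact}
If $\lambda\ge56\beta$, then $s=\Omega(n\theta_0)$ for every $\alpha\ge0$.
\end{lemma}
\begin{proof}
We may assume $\lambda=56\beta$. Take $\theta=\theta_0$ and $R=8/\lambda$, so that $R\kappa=384\beta^2/\lambda^2\le1/8$. Let $h_j=\mu_j$, and give the top mean $\mu_J$. Rung $j$ has probability $\kappa(\theta/\mu_{j-1})^2$, divided equally between the means $\mu_{j-1}$ and $\mu_j$. Its labeling rule is
\[
g_j(k)=\frac{\poi_{\mu_j}(k)}{\poi_{\mu_{j-1}}(k)+\poi_{\mu_j}(k)}.
\]
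The odds are $(\mu_j/\mu_{j-1})^ke^{\mu_{j-1}-\mu_j}$. By \eqref{eq:levels}, they change by a factor of at most $e^{\lambda/4}$ per step, and they lie in $[e^{-1},e^{1/2}]$ at $k=2$. The rungs have total probability at most $2R\kappa\le1/4$, and contribute at most $8R\kappa\theta\le\theta$ to $\E\mu$. So this is a ladder.

Now keep the same means, but label every element by its own mean. This world is honest, even for $\alpha=0$. Within rung $j$, the conditional probability of the label $\mu_j$ given $k$ is $g_j(k)$, by Bayes' rule. The two views are therefore identical.
\end{proof}

For smaller leakage we use the permitted inaccuracy of the advice.

\begin{lemma}\label{lem:one}
If $\alpha>0$, then $s=\Omega(n\min\{\theta_0,\alpha/\kappa\})$.
\end{lemma}
\begin{proof}
Take $\theta=\min\{\theta_0,\alpha/(100\kappa)\}$, $J=1$, $h_0=\theta$ and $h_1=1$. The top has mean $1$. The single rung has mean $1$, probability $\kappa\theta^2\le\alpha\theta/100$, and $g_1\equiv1/2$. This is a ladder. Splitting the rung into two equally likely types with fixed labels $h_0$ and $h_1$ preserves the view. The result is honest, since $\E|\mu-h|\le\kappa\theta^2$.
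\end{proof}

The last construction makes a small error on many elements, and the sum of these errors can exceed the honest budget. The next lemma replaces them by rare, large errors whose cost is governed by the \emph{square} of the small errors. We write $|\nu|$ for the total variation norm of a measure $\nu$, and $\delta_h$ for a unit point mass at $h$.

\begin{lemma}\label{lem:match}
Let $L\ge1$ be an integer, $x_0=1/(2000L)$ and $0<h\le1$. Let $\nu$ be a finite measure on $(0,\infty)\cap[h-x_0,h+x_0]$ with $\int(\mu-h)\,d\nu=0$, and put $v=\int(\mu-h)^2\,d\nu$. There are nonnegative measures $\rho,\rho'$ on $[h,h+L]$ with
\[
|\rho|=|\rho'|=O(L^2v),\qquad\int(\mu-h)\,d(\rho+\rho')=O(Lv),
\]
such that $\Lambda=(\nu+\rho)-(|\nu|\delta_h+\rho')$ satisfies $\sum_k\left|\int\poi_\mu(k)\,d\Lambda(\mu)\right|\le e^{-2L}|\Lambda|$.
\end{lemma}
\begin{proof}
Let $D=13L$, let $G$ be a polynomial of degree less than $D$, and let $B=\max_{[-x_0,L]}|G|$. By Markov's inequality for polynomials, $|G'|\le2D^2B/L=338LB$ on $[-x_0,L]$. Thus $G$ varies by at most $B/2$ on $[-x_0,x_0]$, and so $B\le2\max_{[x_0,L]}|G|$. The linear functional
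\[
\Phi(G)=\int(\mu-h)G(\mu-h)\,d\nu=\int(\mu-h)\big(G(\mu-h)-G(0)\big)\,d\nu
\]
therefore satisfies $|\Phi(G)|\le676Lv\max_{[x_0,L]}|G|$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure on $[x_0,L]$ of norm at most $676Lv$. Dividing this measure by $x$, we obtain $\omega=\omega^+-\omega^-$ with
\[
\Phi(G)=\int xG(x)\,d\omega,\qquad\int x\,d(\omega^++\omega^-)\le676Lv,\qquad|\omega|=O(L^2v).
\]
Let $\rho$ be the translate of $\omega^-$ by $h$, plus $|\omega^+|\delta_h$. Let $\rho'$ be the translate of $\omega^+$ by $h$, plus $|\omega^-|\delta_h$. These satisfy the stated size bounds.

Every polynomial $f$ of degree at most $D$ can be written as $f(h+x)=f(h)+xG(x)$, so $\int f\,d\Lambda=0$. Also, $\Lambda$ is supported on $[0,2L]$. Expanding $e^{-\mu}$ as a power series gives
\[
\sum_k\left|\int\poi_\mu(k)\,d\Lambda\right|\le|\Lambda|\sum_{k+l>D}\frac{(2L)^{k+l}}{k!\,l!}=|\Lambda|\sum_{r>D}\frac{(4L)^r}{r!}\le|\Lambda|\,e^{4eL-D}\le e^{-2L}|\Lambda|.\qedhere
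\]
\end{proof}

\begin{lemma}\label{lem:middle}
If $\alpha>0$, then $s=\Omega(n\min\{\theta_0,\alpha/(\kappa^2\log n)\})$.
\end{lemma}
\begin{proof}
Let $L=\lceil\ln n\rceil$ and $R=1/(8\kappa)$, and let $C_1$ be a large constant. If $R<C_1L$, then $\alpha/(\kappa^2L)=O(\alpha/\kappa)$ and Lemma~\ref{lem:one} gives the claim. So assume $R\ge C_1L$, and take $\theta=\min\{\theta_0,c_1\alpha/(\kappa^2L)\}$ for a small constant $c_1$.

Give the top mean $\mu_J$. For $1\le j\le J$, rung $j$ has mean $\mu_j$, probability $\pi_j=\kappa(\theta/\mu_j)^2$, and $g_j\equiv1/2$. By \eqref{eq:levels}, the rungs have total probability at most $1/8$, and contribute at most $\theta/8$ to $\E\mu$.

Set $\pi_0=1$ to account for the base. For $0\le j<J$, the means of the base and rung elements that receive the $j$th label form the measure
\[
\nu_j=\tfrac12\big(\pi_j\delta_{\mu_j}+\pi_{j+1}\delta_{\mu_{j+1}}\big).
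\]
Let $h_j$ be the barycenter of $\nu_j$, and let $h_J=\mu_J$. We have $1-\mu_j/\mu_{j+1}\le2/(R+j+1)$. So $\nu_j$ is supported within $2/R\le1/(2000L)$ of $h_j$, and $v_j=\int(\mu-h_j)^2\,d\nu_j$ satisfies
\[
\sum_{j<J}v_j\le\sum_{j<J}\frac{\pi_{j+1}}2(\mu_{j+1}-\mu_j)^2\le\sum_{j\ge0}\frac{2\kappa\theta^2}{(R+j+1)^2}\le16\kappa^2\theta^2 .
\]

Apply Lemma~\ref{lem:match} to each $\nu_j$ to obtain $\rho_j$, $\rho'_j$ and $\Lambda_j$. For each $j<J$, add types with the fixed label $h_j$ whose means form the measure $\rho_j$. The total probability of the added types and their contribution to $\E\mu$ are both $O(L^2\kappa^2\theta^2)=O(\theta^2/C_1^2)$. After adding the filler, we have a ladder.

To obtain an honest world, replace $\nu_j+\rho_j$ by $|\nu_j|\delta_{h_j}+\rho_j'$ for each $j<J$, with the fixed label $h_j$. This preserves the total probability. What remains is the top, the filler, and the half of rung $J$ labeled $h_J$. We keep these with fixed labels, which equal their means. Hence
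\[
\E|\mu-h|=O\Big(L\sum_jv_j\Big)=O(L\kappa^2\theta^2)\le\frac{\alpha\theta}{100}
\]
when $c_1$ is small, and the world is honest. Since $\sum_j|\Lambda_j|\le2$, the two views are within $e^{-2L}\le n^{-2}$ of each other.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cllb}}

\begin{proof}
Lemma~\ref{lem:source} gives the terms $\ID(\eps)$ and $n^{2/3}\alpha^{1/3}/\eps^{4/3}$. If $n\beta^4<1$, then $n^{2/3}/\eps^{4/3}=O(\sqrt n/\eps^2)$, and there is nothing more to prove. Otherwise, recall that $n\theta_0=\Theta(n^{2/3}/\eps^{4/3})$ and $\kappa=\Theta(\eps^2/\lambda)$. The two terms involving $\lambda$ vanish if $\alpha\lambda=0$. If $\alpha\lambda>0$, Lemmas~\ref{lem:one} and~\ref{lem:middle} give each of them, capped at $n^{2/3}/\eps^{4/3}$. The largest of these bounds proves the first statement. The second follows from Lemma~\ref{lem:exact}, with $C=56000$.
\end{proof}

\end{document}
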